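# Local Bayesian Optimization at a Kink: The Steiner Point and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Bayesian optimization descends along the gradient of a Gaussian process posterior mean, computed from a batch of $b$ points that minimizes the posterior gradient variance. For smooth objectives, Wu et al. (2023) proved that this step avoids the curse of dimensionality. They asked what it learns where the objective is not differentiable. We show that, for Matérn kernels, it converges to the Steiner point of the subdifferential. We then show that the curse of dimensionality returns. In dimension $d\ge3$, every estimator based on any fixed batch misses the subdifferential of some convex 1-Lipschitz function by at least $c\,d^{-1/2}b^{-9/(d-2)}$, even without noise. This is tight up to the constant in the exponent and a polynomial factor in $d$. Finally, rotating the batch at random leaves the acquisition value unchanged and makes the convergence exponent independent of $d$.

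## 1 Introduction

The appeal of local Bayesian optimization (BO) is that a slope is much cheaper to learn than a function. GIBO [1] exploits this by spending each batch of evaluations on the gradient at the current iterate. Wu et al. [2] proved that, for smooth objectives in $d$ dimensions, $d+1$ exact evaluations make the gradient error arbitrarily small. With noise, the squared error after $b$ evaluations is $O(\sigma d^{3/2}b^{-1/2})$. Their convergence rates follow from these two bounds.

Many objectives have kinks, caused for instance by $\ell_1$ penalties or by a maximum over several criteria. In §6.3 and Appendix E of [2], GIBO's gradient step is run on the $\ell_1$ norm in two dimensions and on the ReLU in one. The estimates appear to approach subgradients, and the authors suggest that a kink may raise the sample complexity. These experiments leave two questions:

**Q1.** Does the posterior mean gradient converge to a subgradient, and if so, to which one?

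**Q2.** Can the sample complexity bounds of the smooth theory be extended to such objectives?

The answer to **Q1** is yes for Matérn kernels, and the limit is a classical center of the subdifferential. The answer to **Q2** is no, for every kernel. The obstruction first appears in dimension three, so the experiments in [2] could not reveal it.

Our contributions are the following.

1. We prove that GIBO's estimate converges to the Steiner point, with an explicit rate (Theorem 1).
2. We prove that the best worst-case distance to the subdifferential attainable from a fixed batch lies between $b^{-9/(d-2)}$ and $b^{-2/(d-2)}$, up to polynomial factors in $d$ (Theorem 2). The lower bound allows arbitrary designs and nonlinear estimators.
3. We determine the exponent exactly for $d=3$, and show that a batch of size $e^{o(d)}$ is asymptotically no better than an empty one (Propositions 1 and 2).
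4. We show that one random rotation of GIBO's batch removes $d$ from the exponent (Theorem 3).

All results concern a single gradient estimation step with no earlier data, which is also the setting of the error function in [2].

## 2 Background and Related Work

**The gradient step.** Place the iterate at the origin and use a centered Gaussian process (GP) with kernel $k$. A design $Z=(z_1,\dots,z_b)$ yields observations $y_i=f(z_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. GIBO minimizes the acquisition function

$$\alpha(Z)=\operatorname{tr}\Big(\nabla k(0,0)\nabla^\top-\nabla k(0,Z)\big(k(Z,Z)+\sigma^2I\big)^{-1}k(Z,0)\nabla^\top\Big).$$

Its infimum over $Z\in\mathbb R^{b\times d}$ is the error function $E_{d,k,\sigma}(b)$ of [2]. The gradient estimate is

$$\nabla\mu(0)=\nabla k(0,Z)\big(k(Z,Z)+\sigma^2I\big)^{-1}y=\sum_{i=1}^b w_iy_i,\qquad w_i\in\mathbb R^d.$$

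Neither the design nor the weights $w_i$ depend on the observed values.

**Existing bounds for local BO.** Von Rohr, Vernade and Fiedler [3] sharpened the bounds of [2], obtaining $E_{d,k,\sigma}(b)=O(b^{-3/5})$ for the Matérn-5/2 kernel. Both analyses use coordinate differencing designs and require a differentiable objective.

**Subgradients from function values.** The closest earlier work is by Khan and Yuan [4]. They proved that central differences of directional derivatives give an exact subgradient in two dimensions, and that this rule fails in three. A nearly linear lower bound for computing a subgradient from finite-precision values appears in [5, Lemma A.1]. We know of no earlier superpolynomial lower bound for arbitrary fixed designs. With a randomly perturbed base point, $O(d)$ evaluations give an approximate subgradient [6].

Several lower bounds concern neighboring tasks. Kerger [7] uses a volume argument to show that deterministic adaptive convex minimization needs $\Omega(d^2/\log d)$ exact values. Kornowski [8] proves an exponential deterministic bound for nonsmooth nonconvex stationarity. Integration of convex functions also suffers from the curse of dimensionality [9]. That result does not transfer to our problem, where *any* point of the subdifferential is a correct answer.

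**The Steiner point.** Let $f$ be Lipschitz with directional derivatives $f'(0;z)$, and write $du$ for the uniform probability measure on the unit sphere. Define

$$\operatorname{st}(f)=d\int_{S^{d-1}}u\,f'(0;u)\,du .$$

By the divergence theorem, this is the limit of the average of $\nabla f$ over a shrinking ball, so it is a Clarke subgradient. For convex $f$, it is the Steiner point of $\partial f(0)$ [10]. The same spherical formula underlies randomized gradient estimators [11].

## 3 What Does the Posterior Mean Gradient Learn?

A small posterior variance does not by itself produce a subgradient. Consider the example of Khan and Yuan [4],

$$f(z)=\max\{z_1+z_2-z_3,\;z_1-z_2+z_3,\;-z_1+z_2+z_3\}.$$

It takes the same value at all six points $\pm he_l$. On the central differencing designs used in [2, 3], the posterior mean gradient therefore has expectation zero at every batch size. Yet $\partial f(0)$ lies in the plane $p_1+p_2+p_3=1$. A positive answer to **Q1** must use the fact that GIBO *minimizes* the variance.

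**Assumption 1.** The kernel is an isotropic Matérn kernel with $\nu>2$ and $k(0,0)=1$, and $\sigma>0$.

**Assumption 2.** The design has $b\ge2$ points and satisfies $\alpha(Z)\le(1+1/b)\,E_{d,k,\sigma}(b)$.

The range $\nu>2$ is the one allowed in [2]. To measure how quickly $f$ approaches its directional derivative, let

$$\omega_f(\rho)=\sup_{0<\|z\|\le\rho}\frac{|f(z)-f(0)-f'(0;z)|}{\|z\|}.$$

For a Lipschitz function with directional derivatives at the origin, compactness of the sphere gives $\omega_f(\rho)\to0$ as $\rho\to0$. If $f$ is piecewise linear, then $\omega_f(\rho)=0$ for small $\rho$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz and directionally differentiable at the origin. Then*

$$\mathbb E\,\|\nabla\mu(0)-\operatorname{st}(f)\|\le C\,(1+|f(0)|)\,b^{-\frac1{\nu(d+4\nu-2)}}+C\,\omega_f\big(b^{-\frac1{4\nu}}\big),$$

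*where $C$ depends only on $d$, $k$ and $\sigma$.*

Convexity is not required. For the ReLU the limit is $1/2$, and for the $\ell_1$ norm at $(0,1)$ it is $(0,1)$. The largest batches reported in [2] give $0.49$ and $(-0.031,1.053)$.

The proof rests on two properties of optimal designs. Put $h=b^{-1/(2\nu)}$. The first property is that the weights concentrate within distance $O(h)$ of the iterate.

**Lemma 1 (Localization).** *Under Assumptions 1 and 2, for $j=0,1,2$,*

$$\sum_i\|w_i\|^2\|z_i\|^{2j}\le Ch^{2\nu-2+2j}\qquad\text{and}\qquad\sum_i\|w_i\|\,\|z_i\|^j\le Ch^{j-1}.$$

The second is that the estimator nearly commutes with rotations. For an orthogonal matrix $O$ and a function $u$, write $W_O(u)=\sum_iOw_i\,u(Oz_i)$. Let $\overline W$ be the average of $W_O$ under Haar measure on the orthogonal group, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$.

**Lemma 2 (Approximate symmetry).** *Under Assumptions 1 and 2, every $u\in\mathcal H$ satisfies*

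$$\|W_I(u)-\overline W(u)\|\le Ch^\nu\|u\|_{\mathcal H}.$$

By Lemma 1, the estimator essentially sees only $f'(0;\cdot)$. By Lemma 2, it acts like a rotation-equivariant linear rule, and such a rule returns a multiple of the Steiner point. The proofs are in Appendix C.

## 4 How Fast Can a Subgradient Be Learned?

The exponent in Theorem 1 decays like $1/d$. We now show that no kernel or fixed design avoids this.

**Notation.** Let $B$ be the closed unit ball of $\mathbb R^d$. For a nonempty compact convex set $K\subseteq B$, let $f_K(z)=\max_{p\in K}\langle p,z\rangle$. This function is convex and 1-Lipschitz, with $\partial f_K(0)=K$ and $\omega_{f_K}=0$. The directional derivative of every convex 1-Lipschitz function has this form.

**Definition 1 (Subgradient error function).**

$$S_d(b)=\inf_{Z\in\mathbb R^{b\times d}}\ \inf_{\Psi:\mathbb R^b\to\mathbb R^d}\ \sup_{K\subseteq B}\ \operatorname{dist}\big(\Psi(f_K(z_1),\dots,f_K(z_b)),\,K\big).$$

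Here observations are exact, the estimator $\Psi$ is arbitrary, and design points may be as close together as desired. In particular, finite differences at any number of scales are allowed.

### 4.1 Fixed Designs

A planar compact convex set contains the center of its bounding box [4]. Hence $S_d(2d)=0$ for $d\le2$. From dimension three onward, no finite batch is exact.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $b\ge1$,*

$$c\,d^{-1/2}\,b^{-\frac9{d-2}}\ \le\ S_d(b)\ \le\ C\,d^{3/2}\,b^{-\frac2{d-2}}.$$

Accuracy $\epsilon$ therefore requires at least $\big(c/(\epsilon\sqrt d)\big)^{(d-2)/9}$ evaluations. As $\epsilon\to0$, estimating one subgradient costs $\epsilon^{-\Theta(d)}$, as does a global grid search. The smooth theory needs $d+1$ evaluations at every accuracy.

For the lower bound, we build two polytopes in parallel hyperplanes whose support functions agree on the design. We start from a convex body in a subspace $V$ that has a large face for each design point. We then move one point of every face out of $V$ without changing any observation.

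The difficulty is that the faces can be very thin, and their shapes depend on $V$. We take $V$ of codimension about $d/3$. A random subspace then has enough freedom to be transverse to *all* tuples of about $d/3$ design points, which controls every possible face shape at once. The proof is in Appendix B.

Two functions that agree on the design also give the same distribution of noisy observations. Combining the two theorems gives the rate of GIBO itself.

**Corollary 1.** *Under Assumptions 1 and 2, for $d\ge3$,*

$$c\,d^{-1/2}\,b^{-\frac9{d-2}}\ \le\ \sup_{K\subseteq B}\ \mathbb E_{f_K}\operatorname{dist}\big(\nabla\mu(0),K\big)\ \le\ C_{d,k,\sigma}\,b^{-\frac1{\nu(d+4\nu-2)}}.$$

*The lower bound holds for every kernel, noise level and fixed design.*

### 4.2 How Tight Are These Bounds?

In three dimensions, the upper bound of Theorem 2 has the correct exponent.

**Proposition 1.** $S_3(b)\ge\big(\pi b^2(1+\log4b)\big)^{-1}$.

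In high dimensions, the factor $d^{-1/2}$ understates the error of small batches. Returning the zero vector has error at most $1$, and subexponential batches barely improve on this.

**Proposition 2.** *For $d\ge2$,*

$$S_d(b)\ \ge\ 1-\frac2d-2\sqrt{\frac{\log(32db^2)}{d}}.$$

### 4.3 What If the Design Is Rotated at Random?

The hard functions above are chosen after the design. Since $\alpha(OZ)=\alpha(Z)$ for an isotropic kernel, GIBO can hide the orientation of its batch at no cost in posterior variance.

**Theorem 3.** *In the setting of Theorem 1, replace $Z$ by $OZ$ for a Haar-distributed orthogonal matrix $O$. Then*

$$\mathbb E\,\|\nabla\mu(0)-\operatorname{st}(f)\|\le C\,(1+|f(0)|)\,b^{-\frac1{4\nu^2}}+C\,\omega_f\big(b^{-\frac1{4\nu}}\big),$$

*where the expectation is over $O$ and the noise, and $C$ depends only on $d$, $k$ and $\sigma$.*

For $\nu=5/2$, the exponent is $1/25$ in every dimension. In sufficiently high dimension, the rotated batch with noisy observations therefore has a better worst-case rate than any fixed batch with exact observations.

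## 5 Discussion and Open Questions

The subgradients observed in [2] reflect a general law, since minimizing the gradient variance forces enough symmetry to select the Steiner point. The efficiency of the smooth theory does not carry over. For fixed batches, a convex kink is enough to bring back the curse of dimensionality.

Several gaps remain. We have not determined the exponent of $S_d(b)$ for $d\ge4$, and we conjecture that it is $2/(d-2)$. The exponents in Theorems 1 and 3 are probably not sharp, and we have not tracked how their constants depend on $d$. Our localization argument does not cover the RBF kernel. Finally, later iterates of GIBO depend on earlier observations, so our lower bounds do not apply to a whole trajectory. It would be interesting to know whether randomly rotated batches give polynomial-in-$d$ convergence for the full algorithm on nonsmooth objectives.

## A Technical Lemmas

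In Appendices A and B, the constants $c$ and $C$ are absolute. Let $\kappa_n$ be the volume of the unit ball $B^n$, and recall that $\kappa_{n-1}\le\sqrt n\,\kappa_n$. We write $\Pi_V$ for orthogonal projection onto $V$, and $[u_1,\dots,u_m]$ for the $m$-dimensional volume of the parallelepiped spanned by $u_1,\dots,u_m$. This volume is a seminorm in each argument.

The first lemma adapts the variational proof of Minkowski's existence theorem [10].

**Lemma 3 (Large faces).** *Let $x_1,\dots,x_b$ be unit vectors in $\mathbb R^n$, with $n\ge2$. There are $y_1,\dots,y_b>0$ such that each set*

$$\Phi_i=\{p\in B^n:\ \langle p,x_i\rangle=y_i,\ \ |\langle p,x_j\rangle|\le y_j\text{ for all }j\}$$

*has $(n-1)$-dimensional volume at least $\kappa_n/(4b)$.*

*Proof.* Let $P(y)=\{p\in B^n:|\langle p,x_j\rangle|\le y_j\text{ for all }j\}$. Choose $y\in[0,1]^b$ to maximize the continuous function

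$$\frac{\operatorname{vol}P(y)}{\kappa_n}-\frac1{2b}\sum_jy_j.$$

Its value at $(1,\dots,1)$ is $1/2$. So $P(y)$ has positive volume and every $y_i$ is positive.

Let $A(t)$ be the volume of the section $P(y)\cap\{\langle p,x_i\rangle=t\}$. Decreasing $y_i$ by a small $\eta>0$ cannot increase the objective, so

$$2\int_{y_i-\eta}^{y_i}A(t)\,dt\ge\frac{\kappa_n\eta}{2b}.$$

Section volumes of a compact set are upper semicontinuous. Letting $\eta\to0$ gives $A(y_i)\ge\kappa_n/(4b)$. ∎

**Lemma 4 (A transverse subspace).** *Let $d\ge3$, $r=\lfloor d/3\rfloor$ and $\gamma=d-2r-\frac12$. Given $N$ vectors in $\mathbb R^d$, there is a subspace $V$ of codimension $r$ such that any $r+1$ of them satisfy*

$$[\Pi_Vu_0,\dots,\Pi_Vu_r]\ge\theta^{r+1}[u_0,\dots,u_r],\qquad\theta=cN^{-1/\gamma}.$$

*Proof.* Fix a linearly independent tuple, draw $V$ uniformly, and let $R$ be the ratio of the projected volume to the original volume. By rotation invariance, $R$ has the same law when $V$ is fixed and the $u_l$ are independent standard Gaussians.

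In that model, $R$ depends only on the span of the tuple, which is independent of $[u_0,\dots,u_r]$. Gram–Schmidt expresses each of the two volumes as a product of independent chi variables. Hence

$$\mathbb E R^{-\gamma}=\prod_{l=0}^r\frac{\mathbb E\,\chi_{d-r-l}^{-\gamma}}{\mathbb E\,\chi_{d-l}^{-\gamma}}.$$

Each denominator is at least $d^{-\gamma/2}$ by Jensen's inequality. In a numerator, $m=d-r-l$ satisfies $m\ge\gamma+\frac12\ge d/3$. Integrating the Chernoff bound $\Pr(\chi_m\le t\sqrt{m/e})\le t^m$ gives

$$\mathbb E\,\chi_m^{-\gamma}\le(e/m)^{\gamma/2}\Big(1+\frac{\gamma}{m-\gamma}\Big)\le(3e^5/d)^{\gamma/2}.$$

Thus $\mathbb ER^{-\gamma}\le C^{\gamma(r+1)}$. There are at most $N^{r+1}$ tuples, so some $V$ makes the sum of $R^{-\gamma}$ over the independent tuples at most $N^{r+1}C^{\gamma(r+1)}$. This $V$ works, since the claim is trivial for dependent tuples. ∎

**Lemma 5.** *A closed symmetric set $A\subseteq S^{r-1}$ of normalized measure at least $1/b$ contains vectors with $[v_1,\dots,v_r]\ge e^{-r/2}/b$.*

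*Proof.* The convex hull of $A$ has volume at least $\kappa_r/b$. Its minimum-volume enclosing ellipsoid $MB^r$ therefore has $|\det M|\ge1/b$. John's theorem [12] provides unit vectors $a_j\in M^{-1}A$ and weights $c_j\ge0$ with $\sum_jc_ja_ja_j^\top=I$ and $\sum_jc_j=r$. By the Cauchy–Binet formula,

$$1=\sum_{|J|=r}\Big(\prod_{j\in J}c_j\Big)\det(a_J)^2\le\frac{r^r}{r!}\max_J\det(a_J)^2\le e^r\max_J\det(a_J)^2.$$

Apply $M$ to a maximizing tuple. ∎

## B Bounds on the Subgradient Error Function

Each lower bound constructs sets $K_+,K_-\subseteq B$ whose support functions agree on the design. Any estimate is then at distance at least $\frac12\operatorname{dist}(K_+,K_-)$ from one of them. By homogeneity, we may assume that the design points are nonzero, and we may rescale each by a positive factor.

### B.1 Proof of the Lower Bound in Theorem 2

**Step 1: choose the observations.** Apply Lemma 4 to the $N=b+d$ vectors $z_1,\dots,z_b,e_1,\dots,e_d$. Any one or two independent vectors in this list extend to an independent $(r+1)$-tuple from the list. So $\Pi_Vz_i\ne0$, and nonparallel design points have nonparallel projections. Rescale so that $\|\Pi_Vz_i\|=1$.

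Apply Lemma 3 in $V$ to the vectors $\Pi_Vz_i$. This gives values $y_i$ and faces $\Phi_i\subseteq V\cap B$ of dimension $n=d-r-1$. By Fubini's theorem and convexity,

$$\int_{\Phi_i}\operatorname{vol}_n\big(\Phi_i\cap(2p-\Phi_i)\big)\,dp=2^{-n}\operatorname{vol}_n(\Phi_i)^2.$$

Hence there is $p_i\in\Phi_i$ such that the symmetric set $Q_i=(\Phi_i-p_i)\cap(p_i-\Phi_i)$ satisfies

$$\operatorname{vol}_n(Q_i)\ge\frac{2^{-n}\kappa_{n+1}}{4b}.\tag{1}$$

The set $Q_i$ lies in the unit ball of $V_i=V\cap z_i^\perp$.

**Step 2: describe how far $p_i$ can move.** For $z_j$ not parallel to $z_i$, put $a_{ij}=\max_{q\in Q_i}\langle q,z_j\rangle$. This number is positive because $Q_i$ has interior in $V_i$ and $\Pi_{V_i}z_j\neq0$. Since $p_i+Q_i\subseteq\Phi_i$, we also have $\langle p_i,z_j\rangle+a_{ij}\le y_j$. Define

$$G_i=\{z_j/a_{ij}:z_j\not\parallel z_i\}\cup\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\},$$

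$$T_i=\{q\in z_i^\perp:\ |\langle q,\zeta\rangle|\le1\text{ for all }\zeta\in G_i\}.$$

Every $q\in T_i$ has norm at most $1$ and satisfies

$$\langle p_i\pm q,z_j\rangle\le y_j\ \text{ for all }j,\quad\text{with equality for }j=i.\tag{2}$$

**Step 3: bound the volumes spanned by the constraints.** Take $m\le r$ vectors of the form $z_j/a_{ij}$, and suppose their projections onto $V_i$ span a parallelepiped of volume $D>0$. Note that $r\le n$. The set $Q_i$ lies in the orthogonal product of an $m$-dimensional parallelepiped of volume $2^m/D$ and a unit ball of dimension $n-m$. By (1),

$$D\le2^{m+n+2}\,b\,\frac{\kappa_{n-m}}{\kappa_{n+1}}\le2^{d+1}d^{(m+1)/2}\,b.$$

Appending a vector $\sqrt d\,e_l$ multiplies the projected volume by at most $\sqrt d$. So any $\zeta_1,\dots,\zeta_r\in G_i$ satisfy

$$[\Pi_Vz_i,\Pi_V\zeta_1,\dots,\Pi_V\zeta_r]=[\Pi_{V_i}\zeta_1,\dots,\Pi_{V_i}\zeta_r]\le2^{d+1}d^{(r+1)/2}\,b.$$

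The inequality of Lemma 4 is unaffected by rescaling individual vectors. It therefore applies even though the numbers $a_{ij}$ depend on $V$, and gives

$$[z_i,\zeta_1,\dots,\zeta_r]\le\Lambda:=2^{d+1}d^{(r+1)/2}\,b\,\theta^{-(r+1)}.\tag{3}$$

**Step 4: find a common direction.** Define $\epsilon>0$ by $\epsilon^r=e^{-r/2}/(2b\Lambda)$, and let

$$A_i=\Big\{v\in V^\perp:\ \|v\|=1,\ \max_{q\in T_i}\langle q,v\rangle\le\epsilon\Big\}.$$

The polar of $T_i$ is $\operatorname{conv}(\pm G_i)+\mathbb Rz_i$. Hence $A_i\subseteq\epsilon\operatorname{conv}(\pm G_i)+\mathbb Rz_i$. For $v_1,\dots,v_r\in A_i$, it follows that

$$[v_1,\dots,v_r]=[z_i,v_1,\dots,v_r]\le\epsilon^r\Lambda<e^{-r/2}/b.$$

The equality holds because $\dim V^\perp=r$ and $\|\Pi_Vz_i\|=1$. The first inequality uses (3) and the seminorm property.

By Lemma 5, each $A_i$ has measure less than $1/b$ in the unit sphere of $V^\perp$. So some unit vector $v\in V^\perp$ belongs to none of them. Since $T_i$ is convex and contains the origin, there is $q_i\in T_i$ with $\langle q_i,v\rangle=\epsilon$. Set

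$$K_\pm=\tfrac12\operatorname{conv}\{p_i\pm q_i:\ 1\le i\le b\}\subseteq B.$$

By (2), both support functions equal $y_j/2$ at $z_j$. Since $p_i\in V$, the two sets lie in the hyperplanes $\langle p,v\rangle=\pm\epsilon/2$. Therefore $S_d(b)\ge\epsilon/2$.

**Step 5: evaluate $\epsilon$.** We have $r\ge d/5$, $\gamma\ge d/6$ and $N\le2bd$. Substituting the definitions of $\Lambda$ and $\theta$ gives

$$\epsilon\ge c\,d^{-1/2}b^{-\beta},\qquad\beta=\frac2r+\frac{r+1}{r\gamma}.$$

For $d=3r$, $3r+1$ and $3r+2$, the exponent $\beta$ equals, respectively,

$$\frac3{r-1/2},\qquad\frac{3r+2}{r(r+1/2)},\qquad\frac{3r+4}{r(r+3/2)}.$$

Each is at most $9/(d-2)$. ∎

### B.2 Proof of the Upper Bound in Theorem 2

Fix $\eta>0$, and let $\varphi(x)=f_K(\eta x,1)/\eta$ for $x\in[0,1]^{d-1}$. This function is convex and 1-Lipschitz. Let $p(x)\in K$ be a measurable choice of maximizer of $\langle p,(\eta x,1)\rangle$. Its average $\bar p$ over the cube belongs to $K$.

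We have $|p_d(x)-f_K(e_d)|\le2\eta\sqrt d$, so one evaluation estimates $\bar p_d$ to this accuracy. For $l<d$, we have $p_l=\partial_l\varphi$ almost everywhere. Hence

$$\bar p_l=\int_{\{x_l=1\}}\varphi-\int_{\{x_l=0\}}\varphi.$$

Approximate each of these $(d-2)$-dimensional integrals by the product midpoint rule with $m$ points per axis.

On an interval of length $1/m$, the midpoint rule underestimates the integral of a convex function by at most $1/(8m^2)$ times the increase in its slope. The total increase along an axis is at most $2$. Treating one coordinate at a time shows that the error on each face lies in $[0,(d-2)/(4m^2)]$. Letting $\eta\to0$ gives

$$S_d\big(2(d-1)m^{d-2}+1\big)\le\frac{d^{3/2}}{4m^2}.$$

For $b\ge2d-1$, the largest admissible $m$ is at least $c\,b^{1/(d-2)}$. For smaller $b$, the claim follows from $S_d(b)\le1$. ∎

### B.3 Proof of Proposition 1

Draw $v$ uniformly from $S^2$. Let $v_i$ be its projection onto $z_i^\perp$, and let $t_i$ be a unit vector orthogonal to $v$ and $z_i$. For $z_j\not\parallel z_i$, let $\phi_{ij}$ be the angle between $v_i$ and the projection of $z_j$ onto $z_i^\perp$. Put $M_i=\max_j1/|\sin\phi_{ij}|$, with $M_i=1$ if there is no such $j$.

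Each angle is uniform, so $\Pr(M_i>x)\le b/x$. Thus all $M_i$ are at most $4b^2$ with probability at least $3/4$, and

$$\mathbb E\min\{M_i,4b^2\}\le b(1+\log4b).$$

Moreover, $M_i$ is independent of $\|v_i\|$, and $\mathbb E\|v_i\|^{-1}=\pi/2$. By Markov's inequality, some $v$ satisfies

$$\sum_i\frac{M_i}{\|v_i\|}\le\pi b^2(1+\log4b)=:\frac1\epsilon.$$

Set $\ell_i=\epsilon M_i/\|v_i\|$, so that $\sum_i\ell_i\le1$. Consider the polygon $P=\sum_i\ell_i\operatorname{conv}\{\pm t_i\}\subseteq v^\perp$. With $\operatorname{sign}0=0$, define

$$p_i=\sum_{j\ne i}\ell_j\operatorname{sign}(\langle t_j,z_i\rangle)\,t_j,\qquad q_i=\epsilon\,v_i/\|v_i\|^2.$$

Then $\langle p_i,z_i\rangle=f_P(z_i)$ and $p_i\pm\ell_it_i\in P$. The definition of $M_i$ gives $\|q_i\|\le\ell_i$ and $|\langle q_i,z_j\rangle|\le\ell_i|\langle t_i,z_j\rangle|$ for every $j$.

So the sets $K_\pm=\operatorname{conv}\{p_i\pm q_i\}$ lie in $B$, and their support functions agree with $f_P$ on the design. They lie in the hyperplanes $\langle p,v\rangle=\pm\epsilon$. ∎

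### B.4 Proof of Proposition 2

Normalize $\|z_i\|=1$ and apply Lemma 3 in $\mathbb R^d$. The prism

$$A_i=\big(1-\tfrac1{2d}\big)\Phi_i+\tfrac1{2d}\operatorname{conv}\{\pm z_i\}$$

lies in $B$ and within distance $1/d$ of $\Phi_i$. Its volume is at least $\kappa_d/(8db)$.

We use the concentration argument of [13]. If $A,A'\subseteq B$ are at distance at least $t$, then $(A+A')/2\subseteq\sqrt{1-t^2/4}\,B$. The Brunn–Minkowski inequality gives $\operatorname{vol}(A)\operatorname{vol}(A')\le\kappa_d^2e^{-dt^2/4}$.

Take $t=2\sqrt{\log(32db^2)/d}$, and draw $p$ uniformly from $B$. For each $i$ and each sign, the probability that $\pm p$ is at distance at least $t$ from $A_i$ is at most $1/(4b)$. Also $\Pr(\|p\|<1-1/d)\le1/e$. So some $p$ avoids all these events.

Choose $p_i^\pm\in\Phi_i$ within distance $t+1/d$ of $\pm p$, and let $K_\pm=\operatorname{conv}\{p_i^\pm\}$. Both support functions equal $y_j$ at $z_j$, and $\operatorname{dist}(K_+,K_-)\ge2(1-2/d-t)$. ∎

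## C Convergence Proofs

Constants now depend on $d$, $k$ and $\sigma$. Write $E=E_{d,k,\sigma}(b)$ and $s=\nu+d/2$, and recall that $b=h^{-2\nu}$. The Matérn spectral density is proportional to $\langle\xi\rangle^{-2s}$, where $\langle\xi\rangle=(\tau^2+\|\xi\|^2)^{1/2}$ and $\tau>0$ is set by the lengthscale. Consequently, $\|u\|_{\mathcal H}^2$ is a constant multiple of $\int\langle\xi\rangle^{2s}|\hat u|^2$. For vector fields, squared norms are summed over components.

For arbitrary points and weights, define

$$\psi=\sum_iw_ik(z_i,\cdot),\qquad g=\nabla k(0,\cdot)-\psi,\qquad J(Z,w)=\|g\|_{\mathcal H}^2+\sigma^2\sum_i\|w_i\|^2.$$

The quantity $J$ is the mean squared error of $\sum_iw_iy_i$ as an estimate of the gradient under the GP prior. The GP weights minimize it, and $\alpha(Z)=\min_wJ(Z,w)$. For these weights, the first-order condition is

$$g(z_i)=\sigma^2w_i.\tag{4}$$

Under Assumption 2, every competing choice of $b$ points and weights satisfies

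$$J(Z',w')\ge J(Z,w)-E/b.\tag{5}$$

### C.1 Proof of Lemma 1

**Step 1: an initial bound.** This step uses finite differencing, as in [2, 3]. Fix a stencil $u\mapsto\sum_{j=1}^{N}a_ju(x_j)$ that returns $\nabla u(0)$ on polynomials of degree at most $\lfloor\nu\rfloor$. Its error symbol $m(\xi)=\mathrm i\xi-\sum_ja_je^{\mathrm i\langle\xi,x_j\rangle}$ is $O(\|\xi\|^{\lfloor\nu\rfloor+1})$ near zero and $O(\|\xi\|)$ at infinity.

Scale the stencil by $h$ and average $\lfloor b/N\rfloor$ observations at each point. This gives

$$E\le Ch^{2\nu-2}\int\frac{\|m(\xi)\|^2}{\|\xi\|^{2s}}\,d\xi+\frac C{bh^2}\le Ch^{2\nu-2}.$$

The cases $b<N$ are absorbed into the constant. Since $J(Z,w)\le2E$,

$$\|g\|_{\mathcal H}^2+\sum_i\|w_i\|^2\le Ch^{2\nu-2}.\tag{6}$$

**Step 2: a uniform bound on $g$.** We use an exchange argument from optimal design [14]. By (6), some $i$ has $\|w_i\|^2\le Ch^{2\nu-2}/b$. Replace $(z_i,w_i)$ by an arbitrary pair $(z,a)$. By (4), the change in $J$ is at most

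$$(\sigma^2+2)\big(\|w_i\|^2+\|a\|^2\big)-2\langle a,g(z)\rangle.$$

Taking $a=g(z)/(\sigma^2+2)$ and using (5) gives

$$\|g\|_\infty^2\le C\big(\|w_i\|^2+E/b\big)\le Ch^{4\nu-2}.\tag{7}$$

**Step 3: a weighted energy estimate.** This is an estimate of Caccioppoli type. For $j=0,1,2$, set

$$N_j^2=\sum_{l=1}^d\int\langle\xi\rangle^{2(s-2+j)}\,\|\partial_l^j\hat g\|^2\,d\xi.$$

For a fixed design, $\hat g$ and each of its derivatives are $O(\langle\xi\rangle^{1-2s})$. Since $2s-2>d$, these integrals are finite and the integrations by parts below are valid.

The reproducing property gives $\langle g,u\rangle_{\mathcal H}=\operatorname{div}u(0)-\sum_i\langle w_i,u(z_i)\rangle$ for $u\in\mathcal H^d$. Take $u(x)=x_l^4g(x)$, whose divergence vanishes at the origin. By (4),

$$\langle g,x_l^4g\rangle_{\mathcal H}=-\sigma^2\sum_i(z_i)_l^4\|w_i\|^2.$$

After two integrations by parts, the left side is a positive constant times

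$$\int\partial_l^2\big(\langle\xi\rangle^{2s}\,\overline{\hat g}\,\big)\cdot\partial_l^2\hat g\,d\xi.$$

Expand the derivative, use $|\partial_l^j\langle\xi\rangle^{2s}|\le C\langle\xi\rangle^{2s-j}$, and sum over $l$. The Cauchy–Schwarz inequality yields

$$N_2^2+\sum_i\|w_i\|^2\|z_i\|^4\le C(N_0+N_1)N_2.$$

In particular, $N_2\le C(N_0+N_1)$. One integration by parts in the definition of $N_1$ gives $N_1^2\le CN_0(N_1+N_2)$. Together these imply

$$N_1\le CN_0,\qquad\sum_i\|w_i\|^2\|z_i\|^4\le CN_0^2.\tag{8}$$

**Step 4: bound $N_0$.** Take a standard smooth dyadic partition of unity $(\varphi_j)_{j\ge0}$ in frequency, and define $g_j$ by $\hat g_j=\varphi_j\hat g$. Then

$$N_0^2\asymp\sum_j4^{j(s-2)}\|g_j\|_2^2,\qquad\|g_j\|_\infty\le C\|g\|_\infty,\qquad\|\nabla\varphi_j\|_\infty\le C2^{-j}.$$

Split space at radius $M2^{-j}$, where $M\ge1$. Plancherel's theorem gives

$$\|g_j\|_2^2\le C(M2^{-j})^d\|g\|_\infty^2+CM^{-2}4^j\|\nabla\hat g_j\|_2^2.\tag{9}$$

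By the product rule and (8),

$$\sum_j4^{j(s-1)}\|\nabla\hat g_j\|_2^2\le C(N_0^2+N_1^2)\le CN_0^2.$$

Apply (9) to the indices with $2^j\le1/h$. The remaining indices contribute at most $Ch^4\|g\|_{\mathcal H}^2$ to $N_0^2$. Therefore

$$N_0^2\le CM^d\|g\|_\infty^2\sum_{2^j\le1/h}4^{j(\nu-2)}+CM^{-2}N_0^2+Ch^4\|g\|_{\mathcal H}^2.$$

Because $\nu>2$, the geometric sum is at most $Ch^{4-2\nu}$. Choose a constant $M$ large enough to absorb the middle term. Then (6) and (7) give $N_0^2\le Ch^{2\nu+2}$.

The first claim of the lemma now follows from (6) for $j=0$, from (8) for $j=2$, and from Cauchy–Schwarz for $j=1$. The second claim follows by Cauchy–Schwarz over the $b=h^{-2\nu}$ terms. ∎

### C.2 Proof of Lemma 2

We combine group averaging, a standard device in optimal design [15], with Maurey's sampling argument [16].

The orthogonal group acts isometrically on $\mathcal H^d$ by $(O\cdot u)(x)=Ou(O^\top x)$. This action fixes $\nabla k(0,\cdot)$. The Haar average $\bar\psi$ of $\psi$ is its orthogonal projection onto the fixed vectors, so

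$$\|g\|_{\mathcal H}^2=\|\nabla k(0,\cdot)-\bar\psi\|_{\mathcal H}^2+\|\psi-\bar\psi\|_{\mathcal H}^2.\tag{10}$$

Let $m=\lfloor b/2\rfloor$ and $\lambda=b/(2m)\le1+2/b$. Draw $m$ independent pairs $(i,O)$, with $i$ uniform in $\{1,\dots,b\}$ and $O$ independently Haar-distributed. For each pair, use the two points $\pm Oz_i$ with weights $\pm\lambda Ow_i$. If $b$ is odd, add one point with weight zero.

The resulting competitor $(Z',w')$ satisfies

$$\mathbb E\psi'=\bar\psi,\qquad\mathbb E\sum_i\|w_i'\|^2=\lambda\sum_i\|w_i\|^2.$$

Independence and the bound $\|k(z,\cdot)-k(-z,\cdot)\|_{\mathcal H}^2\le C\|z\|^2$ give

$$\mathbb E\|\psi'-\bar\psi\|_{\mathcal H}^2\le C\sum_i\|w_i\|^2\|z_i\|^2.$$

Take expectations in (5), and apply (10) and Lemma 1:

$$\|\psi-\bar\psi\|_{\mathcal H}^2\le C\sum_i\|w_i\|^2\|z_i\|^2+(\lambda-1)\sigma^2\sum_i\|w_i\|^2+\frac Eb\le Ch^{2\nu}.$$

Each component of $W_I(u)-\overline W(u)$ is the inner product of $u$ with the corresponding component of $\psi-\bar\psi$. The lemma follows. ∎

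### C.3 Proofs of Theorems 1 and 3

The design $OZ$ has GP weights $Ow_i$, so its estimate is $W_O(f)+\sum_iOw_i\varepsilon_i$. We take $O=I$ for Theorem 1 and random $O$ for Theorem 3. Write $F=f'(0;\cdot)$, which is 1-Lipschitz and positively homogeneous.

**Step 1: reduce to $F$.** By (6), the noise term has expected norm at most $Ch^{\nu-1}\le Ch$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a fixed affine function $a$, set $\tilde a(z)=\chi(\|z\|)a(z)\in\mathcal H$. By (6),

$$\|W_I(\tilde a)-\nabla a\|\le\|g\|_{\mathcal H}\|\tilde a\|_{\mathcal H}\le Ch.$$

Also $|a-\tilde a|\le C\|z\|^2$, so Lemma 1 gives $\|W_I(a-\tilde a)\|\le Ch$. Applying these bounds to the constant and coordinate functions yields

$$\Big\|\sum_iw_i\Big\|\le Ch,\qquad\Big|\sum_i\langle w_i,z_i\rangle-d\Big|\le Ch.\tag{11}$$

For all $z$, we have $|f(z)-f(0)-F(z)|\le\omega_f(\sqrt h)\|z\|+2\|z\|^2/\sqrt h$. Lemma 1 and (11) therefore give, for every $O$,

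$$\|W_O(f)-W_O(F)\|\le C\big(|f(0)|\,h+\omega_f(\sqrt h)+\sqrt h\big).\tag{12}$$

**Step 2: compute the averaged rule.** For $z_i\ne0$, the component of $w_i$ orthogonal to $z_i$ contributes nothing to $\overline W$. This follows by composing $O$ with the orthogonal map that fixes $z_i$ and negates $z_i^\perp$. Homogeneity of $F$ then gives

$$\overline W(F)=\frac1d\Big(\sum_i\langle w_i,z_i\rangle\Big)\operatorname{st}(f).$$

Since $\|\operatorname{st}(f)\|\le1$, it follows from (11) that

$$\|\overline W(F)-\operatorname{st}(f)\|\le Ch.\tag{13}$$

It remains to compare $W_O(F)$ with $\overline W(F)$.

**Step 3: approximate $F$ in $\mathcal H$.** Fix $\delta\in[\sqrt h,1]$ and let $L=\lceil1/\delta\rceil$. Jackson's theorem on the sphere [17] states that a 1-Lipschitz function is within $C/L$, uniformly, of a polynomial $P$ of degree at most $L$. Apply it to $F$, and decompose $P=\sum_{l\le L}Y_l$ into spherical harmonics. The spherical gradient of $F$ is bounded and $\|F-P\|_2\le C/L$. Hence

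$$\sum_{l\le L}(1+l)^2\|Y_l\|_2^2\le C.\tag{14}$$

When $d=1$, only degrees $0$ and $1$ occur, and we take $P=F$.

Let $\rho_0$ be the power of two in $(\delta h/2,\delta h]$. For a function $Y$ on the sphere, define

$$(TY)(z)=\big(\chi(\|z\|)-\chi(\|z\|/\rho_0)\big)\,\|z\|\,Y(z/\|z\|),$$

and set $u=TP$. Then $|F(z)-u(z)|\le2\delta h+C\delta\|z\|+\|z\|^2$. By Lemma 1, for every $O$,

$$\|W_O(F-u)\|+\|\overline W(F-u)\|\le C\delta.\tag{15}$$

We claim that every spherical harmonic $Y$ of degree $l$ satisfies

$$\|TY\|_{\mathcal H}\le C(1+l)^s(\delta h)^{1-\nu}\|Y\|_2.\tag{16}$$

To prove this, let $U(z)=\big(\chi(\|z\|)-\chi(2\|z\|)\big)\|z\|\,Y(z/\|z\|)$, which is supported in a fixed annulus. The angular Laplacian multiplies $Y$ by $-l(l+d-2)$. So $\|(\tau^2-\Delta)^nU\|_2\le C_n(1+l)^{2n}\|Y\|_2$ for integers $n\ge0$. Hölder's inequality in frequency then gives $\|U\|_{\mathcal H}\le C(1+l)^s\|Y\|_2$.

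For $\rho\le1$, a change of variables gives $\|\rho\,U(\cdot/\rho)\|_{\mathcal H}\le\rho^{1-\nu}\|U\|_{\mathcal H}$. The function $TY$ is the sum of these rescalings over $\rho=1,\frac12,\dots,2\rho_0$, which proves (16).

**Step 4: a fixed orientation.** The Fourier transform preserves angular degree, so the functions $TY_l$ are orthogonal in $\mathcal H$. Lemma 2, (14) and (16) give

$$\|W_I(u)-\overline W(u)\|\le Ch^\nu(\delta h)^{1-\nu}L^{s-1}\le Ch\,\delta^{2-\nu-s}.$$

Choose $\delta=h^{1/(\nu+s-1)}=b^{-1/(\nu(d+4\nu-2))}$, which makes the right side $C\delta$. Adding the noise term, (12), (13) and (15) proves Theorem 1.

**Step 5: a random orientation.** Let $D=W_I-\overline W$. Invariance of Haar measure gives

$$\|W_O(u)-\overline W(u)\|=\|D(u\circ O)\|,\qquad u\circ O=\sum_{l\le L}T(Y_l\circ O).$$

By Lemma 2 and (16), each component of $D\circ T$ is a linear functional on the degree-$l$ harmonics with norm at most $Ch\,\delta^{1-\nu}(1+l)^s$.

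The spaces of spherical harmonics are inequivalent, absolutely irreducible representations of the orthogonal group. Their dimensions satisfy $n_l\ge c(1+l)^{d-2}$ whenever $n_l\ne0$. By Schur's orthogonality relations, a linear functional $\Gamma$ on the degree-$l$ space satisfies

$$\mathbb E\,|\Gamma(Y_l\circ O)|^2=\|\Gamma\|^2\|Y_l\|_2^2/n_l,$$

and terms of different degrees are orthogonal. Using (14), we obtain

$$\mathbb E\|D(u\circ O)\|^2\le Ch^2\delta^{2-2\nu}\sum_{l\le L}(1+l)^{2\nu+2}\|Y_l\|_2^2\le Ch^2\delta^{2-4\nu}.$$

Choose $\delta=h^{1/(2\nu)}=b^{-1/(4\nu^2)}$, which makes the right side $C\delta^2$. Adding the noise term, (12), (13) and (15) proves Theorem 3. ∎
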